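\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pidata}{\pi_{\mathrm{data}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\PEPO}{\texttt{PEPO}}

\title{\textbf{A short proof that pessimistic ensembles avoid over-optimization in Direct Preference Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

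\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the single-policy concentrability guarantee for \PEPO, the ensemble version of Direct Preference Optimization (DPO) due to Barla, Nevali, Viano and Cevher. It yields their slow and fast rates, with their ensemble size, for all comparators and all regularization strengths at once. The only external probabilistic estimate is Bernstein's inequality. The \PEPO{} loss contains a shift parameter, and we choose it so that each ensemble member measures all responses against the most frequent one. Pessimism then becomes a statement about one binomial variable, and both rates follow from one scalar inequality. Our shift differs from the one in the original analysis. A change is necessary: with the original shift, the guarantee fails on an instance with two responses.
\end{abstract}

\section{Introduction}

DPO \citep{rafailov2023} fits a policy directly to pairwise preferences. When some responses are rare in the data, it can overrate them and then generate them often. The usual certificate against this \emph{over-optimization} is a bound in which the data distribution $\pidata$ has to cover only the comparator policy.

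The DPO variants of \citet{huang2024} and \citet{liu2024} have such bounds, given some knowledge of $\pidata$. To remove this requirement in the tabular setting, \citet{barla2026} proposed \PEPO, which trains $L$ policies on disjoint data with a shifted DPO loss and takes their pointwise minimum. Its analysis is much heavier than the algorithm. It uses an imported anti-concentration lemma, a separate argument for each of two rates, and a union bound over all possible count tables.

\begin{tcolorbox}[colback=blue!10!white,colframe=blue!80!black]
\textbf{\textcolor{blue}{Question:}} Do both rates for \PEPO{} follow from one short, elementary argument?
\end{tcolorbox}

We show that they do. The main idea is to fix an \emph{anchor} for each prompt, namely its most frequent response. The reward that a member assigns to any other response is then a function of one binomial count.

\paragraph{Theoretical contribution} Theorem~\ref{thm:main} proves the bound of \citet[Theorem 3.3]{barla2026}. We keep their objective, policy class, centering, aggregation rule and ensemble size, and we assume nothing about $\pidata$. The proof is given in full in Appendices~\ref{app:pess}--\ref{app:err}.

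\paragraph{Scope of the result} The original theorem statement and pseudocode specify neither the shift $\lambda^\ell$ nor which maximizer to return in case of ties. We specify both. The original proof does use a particular shift, and we do \emph{not} prove the bound for that shift. Proposition~\ref{prop:counter} shows that the bound is false for it, however ties are broken.

\paragraph{Paper Organization} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} gives the algorithm, the theorem, the three steps of the proof and a comparison with the original argument. Section~\ref{sec:related} credits the ideas we use.

\section{Preliminaries}\label{sec:prelim}

The prompt set $\X$ and the response set $\A$ are finite, with $|\A|\ge2$. The reference policy $\piref$ has full support, and the unknown reward is $r^\star:\X\times\A\to[0,R]$. Write $\sigma(t)=1/(1+e^{-t})$ and $\Delta_f(x,a,b)=f(x,a)-f(x,b)$. The dataset $\cD$ consists of $N$ independent comparisons. In each, a prompt $x$ is drawn from $\nu_0$, two responses $a,b$ are drawn independently from $\pidata(\cdot|x)$, and $a$ wins with probability $\sigma(\Delta_{r^\star}(x,a,b))$.

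Let $\ip{\pi}{f}=\sum_{x,a}\nu_0(x)\pi(a|x)f(x,a)$, where terms of zero weight are omitted, and let $\KL(\pi,\pi')=\ip{\pi}{\log(\pi/\pi')}$. The objective and the concentrability coefficients of a comparator $\pi^\star$ are
\[
J_\beta(\pi)=\ip{\pi}{r^\star}-\beta\,\KL(\pi,\piref),\qquad
C^\star=\ip{\pi^\star}{\frac{\pi^\star}{\pidata}},\qquad
C^\star_\infty=\max_{x,a}\frac{\pi^\star(a|x)}{\pidata(a|x)},
\]
with $0/0=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\paragraph{Counts and splits} At prompt $x$, let $N(x)$ be the number of comparisons and $N(x,a)$ the number of occurrences of response $a$, so that $\sum_aN(x,a)=2N(x)$. Let $N(x,a,b)$ be the number of comparisons between $a$ and $b$, of which $a$ wins $N(x,a\succ b)$. A superscript $\ell$ restricts a count to $\cD^\ell$.

The disjoint subsets $\cD^1,\dots,\cD^L$ of $\cD$ are chosen without looking at the winners, and evenly:
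\begin{equation}\label{eq:split}
\bigl|N^\ell(x,a,b)-N(x,a,b)/L\bigr|\le1\qquad\text{for all }\ell,x,a,b.
\end{equation}
This covers the even split assumed by \citet{barla2026}, as well as dealing out the copies of each pair in turn. By the \emph{design} we mean the prompts, the unordered pairs and the split. Given the design, the outcomes of the comparisons are independent.

\section{The algorithm}\label{sec:algo}

\subsection{Creating the ensemble}

Member $\ell$ of \PEPO{} maximizes
\begin{equation}\label{eq:loss}
\sum_{(x,a,b)\in\cD^\ell}\log\sigma\bigl(\beta\Delta_{\log\pi/\piref}(x,a,b)+\lambda^\ell(x,a,b)\bigr)
\quad\text{subject to}\quad|\beta\Delta_{\log\pi/\piref}|\le2R,
\end{equation}
where $a$ denotes the winner. Following the original analysis, we choose the shift so as to steer the maximizer to a target computed from counts.

Let the anchor $a_x$ be the first maximizer of $N(x,\cdot)$ in a fixed order on $\A$. It depends only on the design. Our target is
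\begin{equation}\label{eq:target}
r^\ell(x,a_x)=0,\qquad
r^\ell(x,a)=\operatorname{clip}_{[-R,R]}\,\sigma^{-1}\!\left(\frac{N^\ell(x,a\succ a_x)}{N^\ell(x,a,a_x)+2}\right)\quad\text{for }a\ne a_x,
\end{equation}
where $\sigma^{-1}(0)=-\infty$ and $\sigma^{-1}(1)=+\infty$. Fix any $\gamma\in(0,1]$. For $(x,a,b)\in\cD^\ell$ with $a\ne b$, set
\begin{equation}\label{eq:shift}
\lambda^\ell(x,a,b)=\sigma^{-1}\!\left(1-\gamma\,\frac{N^\ell(x,b\succ a)}{N^\ell(x,a,b)}\right)-\Delta_{r^\ell}(x,a,b).
\end{equation}
Terms of \eqref{eq:loss} with $a=b$ are constant, so their shift is irrelevant. The value of $\gamma$ plays no role in the analysis. With $\gamma=1$, \eqref{eq:shift} equals the original shift whenever $b=a_x$ and no clipping occurs. With $\gamma\le\sigma(-2R)$ all shifts are positive, as the description of \PEPO{} asks.

\begin{lemma}\label{lem:member}
The policy $\tilde\pi^\ell\propto\piref\,e^{r^\ell/\beta}$ maximizes \eqref{eq:loss}.
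\end{lemma}
\begin{proof}
It is feasible because $|r^\ell|\le R$. Suppose that, at prompt $x$ in $\cD^\ell$, response $a$ has $w$ wins and $v$ losses against $b\ne a$. If $wv=0$, every term of this pair is $\log\sigma(+\infty)=0$. Otherwise the pair contributes a concave function of the gap $\beta\Delta_{\log\pi/\piref}(x,a,b)$, whose derivative at $\Delta_{r^\ell}(x,a,b)$ is $w\frac{\gamma v}{w+v}-v\frac{\gamma w}{w+v}=0$. So $\tilde\pi^\ell$ maximizes the contribution of every pair.
\end{proof}

In case of ties we return this maximizer. Some such rule is needed for any shift, since \eqref{eq:loss} places no penalty on overrating a response that was never observed.

\subsection{Aggregating the ensemble}

Let $\zeta^\ell(x)$ be the average of $\log(\tilde\pi^\ell/\piref)(\cdot|x)$ over all responses recorded at $x$ in $\cD\setminus\cD^\ell$, or zero if there are none.\footnote{The displayed formula for $\zeta^\ell$ in \citet{barla2026} multiplies by the held-out count. Their proof treats it as an average, and so do we.} The output of \PEPO{} is
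\begin{equation}\label{eq:out}
\piout(a|x)\propto\min_{\ell\in[L]}\tilde\pi^\ell(a|x)\,e^{-\zeta^\ell(x)}.
\end{equation}
We have $\tilde\pi^\ell e^{-\zeta^\ell}=\piref\,e^{(r^\ell-c^\ell)/\beta}$, where $c^\ell(x)$ is the held-out average of $r^\ell(x,\cdot)$. If there are no held-out responses, $c^\ell(x)$ is instead $\beta\log\sum_a\piref(a|x)e^{r^\ell(x,a)/\beta}$. In both cases $|c^\ell|\le R$.

Let $\theta(x,a)=\Delta_{r^\star}(x,a,a_x)\in[-R,R]$ be the quantity that $r^\ell$ estimates. Since factors depending only on $x$ disappear on normalizing, \eqref{eq:out} says that
\begin{equation}\label{eq:g}
\piout\propto\piref\,e^{(r^\star-g)/\beta},\qquad\text{where}\qquad
g:=\max_{\ell}\,(\theta-r^\ell+c^\ell)-\min_\ell c^\ell.
\end{equation}
The rest of the analysis concerns the single function $g$.

\subsection{Theoretical Guarantees}\label{sec:theory}

\begin{theorem}\label{thm:main}
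Let $\delta\in(0,1)$ and $L=\lceil\frac72\log(|\X||\A|^2/\delta)\rceil$. Run \PEPO{} with the shift \eqref{eq:shift} and the maximizers of Lemma~\ref{lem:member}. With probability at least $1-\delta$, for every $\beta>0$ and every policy $\pi^\star$,
\[
J_\beta(\pi^\star)-J_\beta(\piout)\lesssim\min\left\{\sqrt{C^\star\mathcal{E}_N},\ \frac{C^\star_\infty\mathcal{E}_N}{\beta}\right\},
\qquad
\mathcal{E}_N:=\frac{(1+R^2)\,e^{R}\,|\X||\A|^2\,L\log(|\X||\A|/\delta)}{N}.
\]
\end{theorem}

This is the rate in \citet[Theorem 3.3]{barla2026}, whose $\widetilde{\mathcal O}$ absorbs logarithms, polynomials in $R$, and the factor $L^2$ from their estimation lemma. We follow their three-step outline.

\paragraph{Step 1: Pessimism} Each member underestimates $\theta(x,a)$ with probability at least $1/e$, so it is very likely that some member does.

\begin{lemma}\label{lem:pess}
With probability at least $1-\delta/2$, we have $g\ge0$ on $\X\times\A$.
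\end{lemma}

\paragraph{Step 2: Reduction to the estimation error} One deterministic inequality gives both rates. The comparator need not be optimal.

\begin{lemma}\label{lem:conv}
If $\piout\propto\piref\,e^{(r^\star-g)/\beta}$ with $g\ge0$, then every policy $\pi^\star$ satisfies
\[
J_\beta(\pi^\star)-J_\beta(\piout)\le\ip{\pi^\star}{\min\left\{g,\frac{g^2}{2\beta}\right\}}.
\]
\end{lemma}

\paragraph{Step 3: The estimation error} At a frequent prompt, the anchor has probability $\gtrsim1/|\A|$ under $\pidata$. Using only comparisons with the anchor therefore costs a factor $|\A|$, which is the second factor $|\A|$ in $\mathcal{E}_N$.

\begin{lemma}\label{lem:err}
With probability at least $1-\delta/2$, we have $\ip{\pidata}{g^2}\lesssim\mathcal{E}_N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events constructed in the proofs of Lemmas~\ref{lem:pess} and~\ref{lem:err} involve neither $\beta$ nor $\pi^\star$. On their intersection, apply Lemma~\ref{lem:conv} to \eqref{eq:g}. Cauchy--Schwarz gives $\ip{\pi^\star}{g}\le\sqrt{C^\star\ip{\pidata}{g^2}}$, and the definition of $C^\star_\infty$ gives $\ip{\pi^\star}{g^2}\le C^\star_\infty\ip{\pidata}{g^2}$.
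\end{proof}

\paragraph{On the factor $L$} The factor $L$ in $\mathcal{E}_N$ arises because each member sees a fraction $1/L$ of the data. If one wants exactly the first power of $\log\delta^{-1}$ for all $\delta$, it can be removed by letting the shifts also use counts from the whole dataset. The three-line modification is at the end of Appendix~\ref{app:err}.

\subsection{Detailed comparison with the original analysis}\label{sec:compare}

The table lists what each step requires in the two arguments.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.12\linewidth}p{0.45\linewidth}p{0.32\linewidth}}
\toprule
Step & \citet{barla2026} & This paper\\
\midrule
Pessimism & A lemma of \citet{cassel2025}, resting on a binomial bound of \citet{wiklund2023} & Jensen's inequality for an order statistic\\
Reduction & One argument per rate. The fast rate uses the mean value theorem, derivatives of Gibbs policies and a third-moment inequality & $-\log(1-s)\ge s+s^2/2$, for both rates\\
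Estimation & Azuma--Hoeffding twice, then a Freedman-type bound uniform over $N^{|\X||\A|^2}$ count tables & Bernstein's inequality for each count\\
\bottomrule
\end{tabular}
\end{center}

The shorter argument also supplies two parts of the statement that the original one misses. The original fast-rate proof takes $\pi^\star$ to be the maximizer of $J_\beta$, whereas Lemma~\ref{lem:conv} covers every comparator. The original estimation bound uses a Lipschitz constant of order $e^R$, which becomes $e^{2R}$ on squaring, whereas relative deviations give the stated $e^R$.

\paragraph{Why the shift must change} The original analysis takes
\begin{equation}\label{eq:old}
\lambda^\ell(x,a,b)=\sigma^{-1}\!\left(\frac{N^\ell(x,a\succ b)}{N^\ell(x,a,b)}\right)-\sigma^{-1}\!\left(\frac{N^\ell(x,a\succ b)}{N^\ell(x,a,b)+2}\right)
\end{equation}
and deduces that $\sigma(\beta\Delta_{\log\tilde\pi^\ell/\piref}(x,a,b))=N^\ell(x,a\succ b)/(N^\ell(x,a,b)+2)$ for every observed ordered pair. No policy satisfies this. Summed over the two orders of a pair, the left side equals one and the right side is smaller. Our target \eqref{eq:target} imposes the identity only for $b=a_x$, up to clipping, and these equations are consistent. No other argument can rescue \eqref{eq:old}.

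\begin{proposition}\label{prop:counter}
Let $|\X|=1$, $|\A|=2$, $R=\log9$, $\beta=1/100$ and $\delta=4e^{-2L/7}$ for an integer $L\ge36$, so that $L$ is the prescribed ensemble size. For every $N\ge36L$ there are an instance and a comparator with $C^\star=C^\star_\infty\le2$ for which \PEPO{} with the shift \eqref{eq:old}, under any tie-breaking, has $J_\beta(\pi^\star)-J_\beta(\piout)>1/20$ with probability greater than $\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Theorem~\ref{thm:main} does not depend on it.

\section{Related Work}\label{sec:related}

The algorithm, the rates, the three-step outline and the idea of steering the maximizer through the shift are due to \citet{barla2026}. We know of no other proof of their theorem. Taking a minimum over batches, with $2$ added to each denominator, comes from \citet{cassel2025}. Earlier single-policy guarantees for preference data were obtained with explicit reward models by \citet{zhu2023} and \citet{zhan2023}.

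Fast rates from pessimism under KL regularization are due to \citet{zhao2025}. The form used by \citet{barla2026} is that of \citet{ji2026}. The result closest to Lemma~\ref{lem:conv} is the path-space pessimism lemma of \citet{liu2026}, proved with the Donsker--Varadhan inequality. For one step it gives the bound $2\ip{\pi^\star}{\min\{g,g^2/\beta\}}$. These three results are stated for the regularized optimum $\pi^\star$. For forward-KL regularization, \citet{zhao2026} replace the mean value theorem by a convexity argument.

The constant $1/e$ in Step 1 is that of Gr\"unbaum's inequality for log-concave laws \citep{grunbaum1960,lovasz2007}. The proof by Jensen's inequality that we reproduce is classical in reliability theory \citep{barlow1965}. \citet{arab2020} and \citet{wiklund2023} bound binomial probabilities through Beta laws. Comparing each count with its mean is standard in tabular offline learning \citep{rashidinejad2021}, and so is normalizing Bradley--Terry scores by a reference item in ranking.

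\section{Conclusions}

Once rewards are measured against an anchor, the guarantee for \PEPO{} reduces to two facts about one function: $g$ is nonnegative, and $g$ is small in $L^2(\pidata)$. Like the original analysis, ours is tabular and relies on count-dependent shifts that make the members explicit. It does not cover the constant shift used in the experiments of \citet{barla2026}. A guarantee for that version would need an anti-concentration bound for the Bradley--Terry likelihood maximizer itself.

\begin{thebibliography}{99}
\bibitem[Arab et~al.(2020)]{arab2020} I.~Arab, P.~E. Oliveira, and T.~Wiklund. Convex transform order of Beta distributions with some consequences. arXiv:2005.08204, 2020.
\bibitem[Barla et~al.(2026)]{barla2026} A.~Barla, E.~Nevali, L.~Viano, and V.~Cevher. Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239, 2026.
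\bibitem[Barlow and Proschan(1965)]{barlow1965} R.~E. Barlow and F.~Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cassel et~al.(2025)]{cassel2025} A.~Cassel, O.~Levy, and Y.~Mansour. Batch ensemble for variance dependent regret in stochastic bandits. In \emph{AAAI}, 2025.
\bibitem[Gr\"unbaum(1960)]{grunbaum1960} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.
\bibitem[Huang et~al.(2024)]{huang2024} A.~Huang, W.~Zhan, T.~Xie, J.~D. Lee, W.~Sun, A.~Krishnamurthy, and D.~J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. arXiv:2407.13399, 2024.
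\bibitem[Ji et~al.(2026)]{ji2026} K.~Ji, Q.~Di, H.~Zhao, Q.~Zhao, and Q.~Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
\bibitem[Liu(2026)]{liu2026} A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
\bibitem[Liu et~al.(2024)]{liu2024} Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet, and Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. In \emph{NeurIPS}, 2024.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem[Rafailov et~al.(2023)]{rafailov2023} R.~Rafailov, A.~Sharma, E.~Mitchell, C.~D. Manning, S.~Ermon, and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. In \emph{NeurIPS}, 2023.
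\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In \emph{NeurIPS}, 2021.
\bibitem[Wiklund(2023)]{wiklund2023} T.~Wiklund. Another look at binomial and related distributions exceeding values close to their centre. arXiv:2308.05435, 2023.
\bibitem[Zhan et~al.(2023)]{zhan2023} W.~Zhan, M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
\bibitem[Zhao et~al.(2025)]{zhao2025} Q.~Zhao, K.~Ji, H.~Zhao, T.~Zhang, and Q.~Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
\bibitem[Zhao et~al.(2026)]{zhao2026} Q.~Zhao, K.~Ji, H.~Zhao, and Q.~Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026.
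\bibitem[Zhu et~al.(2023)]{zhu2023} B.~Zhu, M.~Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Analysis of \PEPO}

For given $\ell$, $x$ and $a\ne a_x$, abbreviate
\[
n=N^\ell(x,a,a_x),\qquad W=N^\ell(x,a\succ a_x),\qquad p=\sigma(\theta(x,a)).
\]
Given the design, $W\sim\mathrm{Bin}(n,p)$, independently across $\ell\in[L]$.

\subsection{Proof of Lemma~\ref{lem:pess}: pessimism}\label{app:pess}

Condition on the design and put $k=\lfloor(n+1)p\rfloor$. We claim that $\Prob(W\le k)\ge1/e$. This is trivial if $k\ge n$.

Otherwise let $U$ be the $(k+1)$-th smallest of $n$ independent uniform variables on $[0,1]$, and let $S(u)=\Prob(U>u)$. Then $\Prob(W\le k)=S(p)$ and $\E U=\frac{k+1}{n+1}>p$. The density $f(u)\propto u^k(1-u)^{n-k-1}$ of $U$, extended by zero, is log-concave. Hence $S(u)/f(u)=\int_0^\infty f(u+s)/f(u)\,ds$ is nonincreasing on $(0,1)$, which means that $\log S$ is concave. Since $S(U)$ is uniform on $[0,1]$, Jensen's inequality proves the claim:
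\[
\log S(p)\ge\log S(\E U)\ge\E\log S(U)=-1.
\]

If $W\le k$, then $W/(n+2)\le p$, and so $r^\ell(x,a)\le\theta(x,a)$ because $\theta\ge-R$. The probability that this fails for all $\ell$ is at most
\[
(1-1/e)^L\le e^{-2L/7}\le\frac{\delta}{|\X||\A|^2}.
\]
At the anchor, $r^\ell=\theta=0$. A union bound over $(x,a)$ shows that, with probability at least $1-\delta/|\A|\ge1-\delta/2$, we have $g\ge\max_\ell(\theta-r^\ell)\ge0$ everywhere.\qed

\subsection{Proof of Lemma~\ref{lem:conv}: reduction to the estimation error}\label{app:conv}

By hypothesis, $r^\star+\beta\log\piref$ and $g+\beta\log\piout$ differ by a function of $x$ alone. Therefore
\[
J_\beta(\pi^\star)-J_\beta(\piout)=\ip{\pi^\star}{g}-\ip{\piout}{g}-\beta\,\KL(\pi^\star,\piout).
\]
On the support of $\pi^\star$, put $t=\piout/\pi^\star$ and $s=\max\{1-t,0\}\in[0,1)$. Since $g\ge0$,
\[
\ip{\pi^\star}{g}-\ip{\piout}{g}\le\ip{\pi^\star}{sg}.
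\]
Since $\ip{\pi^\star}{t}\le1$,
\[
\KL(\pi^\star,\piout)\ge\ip{\pi^\star}{t-1-\log t}\ge\ip{\pi^\star}{s^2/2}.
\]
The last step uses $\log t\le t-1$ for $t\ge1$, and $-\log(1-s)\ge s+s^2/2$ for $t<1$. The suboptimality is thus at most $\ip{\pi^\star}{sg-\beta s^2/2}$, and $sg-\beta s^2/2\le\min\{g,g^2/(2\beta)\}$.\qed

\subsection{Proof of Lemma~\ref{lem:err}: the estimation error}\label{app:err}

Put $\iota=\log(4|\X||\A|^2L/\delta)$ and $\kappa=300(1+R^2)e^R\iota$. Note that $L\ge5$ and $2\le\iota\lesssim\log(|\X||\A|/\delta)$.

Let $Y$ be a sum of independent $[0,2]$-valued variables with $\E Y=m$, so that its variance is at most $2m$. Bernstein's inequality \citep[Chapter 2]{boucheron2013} gives, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|Y-m|\le2\sqrt{m\iota}+2\iota\le m/2+4\iota,\qquad\text{and hence}\qquad Y+\iota\asymp m+\iota.
\end{equation}
Apply this to each $N(x)$, each $N(x,a)$ and each $N(x,a,b)$ with $a\ne b$. Given the design, apply it also, for each $\ell$, $x$ and $a\ne a_x$, to whichever of $W$ and $n-W$ has the smaller mean. This makes at most $|\X||\A|^2+|\X||\A|L\le|\X||\A|^2L$ events, so they all hold with probability at least $1-\delta/2$. The rest of the proof is deterministic.

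\paragraph{One response} Let $q=\min\{p,1-p\}\ge e^{-R}/2$. Suppose first that $nq\ge36\iota$, and put $\eta=3\sqrt{\iota/(nq)}\le1/2$. By \eqref{eq:bern}, $|W-np|+2\le\eta nq$. So both $\frac{W}{np}$ and $\frac{n-W+2}{n(1-p)}$ lie in $[1-\eta,1+\eta]$. Clipping only reduces the error, so
\[
|r^\ell(x,a)-\theta(x,a)|\le\left|\log\frac{W}{np}-\log\frac{n-W+2}{n(1-p)}\right|\le4\eta.
\]
If $nq<36\iota$, bound the error by $2R$. In both cases
\begin{equation}\label{eq:one}
|r^\ell(x,a)-\theta(x,a)|^2\le\frac{148(1+R^2)\,\iota}{nq+\iota}\le\frac{\kappa}{n+\iota}.
\end{equation}
By \eqref{eq:split}, $n+\iota\ge(N(x,a,a_x)+\iota)/L$. Thus $\varepsilon:=\max_\ell|r^\ell-\theta|$ vanishes at the anchor and satisfies
\begin{equation}\label{eq:eps}
\varepsilon(x,a)^2\le\frac{\kappa L}{N(x,a,a_x)+\iota}\qquad\text{for }a\ne a_x.
\end{equation}

\paragraph{One prompt} Fix $x$, drop it from $g,\varepsilon,\theta,c^\ell$, and write $T=N\nu_0(x)$ and $\mu=\pidata(\cdot|x)$. It suffices to show that
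\begin{equation}\label{eq:goal}
T\sum_a\mu(a)g(a)^2\lesssim\kappa L|\A|^2,
\end{equation}
because summing over $x$ and dividing by $N$ gives the lemma. Let $K$ be a large absolute constant. If $T\le K|\A|^2\iota$, then \eqref{eq:goal} follows from $|g|\le4R$. So assume $T>K|\A|^2\iota$.

The counts $N(x)$, $N(x,a)$ and $N(x,a,b)$, for $a\ne b$, have means $T$, $2T\mu(a)$ and $2T\mu(a)\mu(b)$. By \eqref{eq:bern}, $N(x)\asymp T$. By the choice of the anchor,
\[
T\mu(a_x)+\iota\gtrsim N(x,a_x)\ge2N(x)/|\A|\gtrsim T/|\A|,
\]
so $\mu(a_x)\gtrsim1/|\A|$ when $K$ is large enough. Let $\hat\mu(a)=N(x,a)/(2N(x))$. Using \eqref{eq:bern} twice more, for $a\ne a_x$,
\[
N(x,a,a_x)+\iota\gtrsim\frac{T\mu(a)+\iota}{|\A|}\gtrsim\frac{T(\mu(a)+\hat\mu(a))}{|\A|}.
\]
Together with \eqref{eq:eps}, this gives
\begin{equation}\label{eq:sum}
T\sum_a\bigl(\mu(a)+\hat\mu(a)\bigr)\varepsilon(a)^2\lesssim\kappa L|\A|^2.
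\end{equation}

\paragraph{The centering} By \eqref{eq:split}, the vector of response counts at $x$ in $\cD\setminus\cD^\ell$ is within $2|\A|^2$ of $(1-1/L)N(x,\cdot)$ in $\ell_1$ norm. The latter vector has total mass at least $N(x)>2|\A|^2$. So there are held-out responses, and their empirical distribution is within $4|\A|^2/N(x)$ of $\hat\mu$ in $\ell_1$ norm. Hence, for every $\ell$,
\[
\Bigl|c^\ell-\sum_b\hat\mu(b)\theta(b)\Bigr|\le\sum_b\hat\mu(b)\varepsilon(b)+\frac{4R|\A|^2}{N(x)}.
\]
By the definition \eqref{eq:g} of $g$,
\[
|g(a)|\le\varepsilon(a)+\max_\ell c^\ell-\min_\ell c^\ell\lesssim\varepsilon(a)+\sum_b\hat\mu(b)\varepsilon(b)+\frac{R|\A|^2}{T}.
\]
Square this, apply Jensen's inequality to the middle term, and sum against $T\mu$. The first two terms are bounded by \eqref{eq:sum}, and the third contributes $R^2|\A|^4/T\le\kappa|\A|^2$. This proves \eqref{eq:goal}.\qed

\paragraph{Removing the factor $L$} Define $r^0$ by \eqref{eq:target} with $\cD$ in place of $\cD^\ell$. The union bound has room for $|\X||\A|$ more events, so \eqref{eq:one} also gives $|r^0-\theta|\le h:=\sqrt{\kappa/(N(x,a,a_x)+\iota)}$ for $a\ne a_x$. Before forming the shift \eqref{eq:shift}, project each such $r^\ell(x,a)$ onto the interval $[r^0-h,r^0+h]$, which is computable from the data and contains $\theta$.

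The projected value lies between $r^\ell$ and $r^0$, hence in $[-R,R]$. It is at most $\theta$ whenever $r^\ell$ was, and it satisfies \eqref{eq:eps} with $4$ in place of $L$. The proofs above then give Theorem~\ref{thm:main}, for the same ensemble size, with $\mathcal{E}_N/L$ in place of $\mathcal{E}_N$.

\section{Proof of Proposition~\ref{prop:counter}: failure of the original shift}\label{app:counter}

Take $\A=\{a,b\}$ with $r^\star(a)=\log9$, $r^\star(b)=0$ and $\piref(b)/\piref(a)=8^{1/\beta}$. Choose $\pidata(b)\le1/2$ so that $2N\pidata(a)\pidata(b)=18L$. Let $\pi^\star$ always play $a$, so that $C^\star=C^\star_\infty=1/\pidata(a)\le2$.

By Chebyshev's inequality, with probability at least $1-18/L\ge1/2$, the number of comparisons between $a$ and $b$ lies in $[17L,19L]$. By \eqref{eq:split}, each member then receives between $16$ and $20$ of them. Response $b$ wins each with probability $1/10$, so a member sees both outcomes with probability at least $1-0.9^{16}-0.1^{16}>0.8$. All of this therefore happens for all members with probability at least $\frac12(0.8)^L$, which exceeds $4e^{-2L/7}=\delta$ for $L\ge36$.

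On this event, consider a member for which $b$ has $w\ge1$ wins and $v\ge1$ losses against $a$. Let $d$ be the implicit reward of $b$ minus that of $a$. With the shift \eqref{eq:old}, the objective is, up to a constant,
\[
w\log\sigma\bigl(d+\log(1+2/v)\bigr)+v\log\sigma\bigl(-d+\log(1+2/w)\bigr).
\]
This is strictly concave. Its derivative vanishes when $v+(v+2)e^d=w+(w+2)e^{-d}$, that is, at
\[
e^d=\frac{w+2}{v+2}\in[1/7,7].
\]
This point is feasible, so it is the unique maximizer. Every member thus has $\tilde\pi^\ell(b)/\tilde\pi^\ell(a)\ge(8/7)^{1/\beta}>1$. Whatever the values of $\zeta^\ell$, \eqref{eq:out} gives $\piout(b)>1/2$. Writing $H$ for the entropy,
\[
J_\beta(\pi^\star)-J_\beta(\piout)=\piout(b)\log\frac98-\beta H(\piout)\ge\frac12\log\frac98-\frac{\log2}{100}>\frac1{20}.
\]
The claimed upper bound tends to zero as $N\to\infty$, so it fails for large $N$.\qed

\end{document}
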